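\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\MM}{\mathrm{MM}_{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{smatrix}{\left(\begin{smallmatrix}}{\end{smallmatrix}\right)}

\title{On Completing the Square in the Product\\ of a Matrix by its Transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Pernet and Sedoglavic showed that, over a field admitting a square
matrix $Y$ with $YY\T=-I$, the product of a square matrix by its transpose
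costs asymptotically at most $2/(2^\omega-3)$ general products, where
$\omega>2$ is the exponent of the multiplication routine in use. We derive
this theorem from one rule: translating $u$ and $v$ by the same matrix
changes $uu\T-vv\T$ by a single product plus its transpose. Applied once to
each block row, the rule yields a five-product scheme together with its
proof. For $Y=\sqrt{-1}\,I$, this scheme is one listed by Rosowski. The same
idea then gives a scheme with four products, of which only one is recursive.
Over the same fields, it achieves the factor $3/(2^\omega-1)$, which is
smaller whenever $2<\omega<\log_2 7$.
\end{abstract}

\section{Introduction}
Since Strassen~\cite{Strassen} multiplied $2\times2$ block matrices with
seven block products, costs in dense linear algebra have been measured
against that of a general matrix product. We fix a field $\K$ and any routine
that multiplies two $n\times n$ matrices over $\K$ in
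\[
  \MM(n)=C_\omega n^\omega+o(n^\omega),\qquad \omega>2,
\]
field operations. For the product $AA\T$, known as \textsc{syrk}, a split
into quadrants leads to four recursive calls and two general products, hence
to the leading term $\frac{2}{2^\omega-4}\MM(n)$ \cite[\S\,6.3.1]{DGP}.
Dumas, Pernet and Sedoglavic saved one recursive call when $\K$ admits a
\emph{skew-orthogonal} matrix, that is, a square matrix $Y$ with $YY\T=-I$.
This covers $\mathbb{C}$ and all fields of prime characteristic, but neither
$\mathbb{R}$ nor $\mathbb{Q}$.

\begin{theorem}[{\cite[Theorems 1.1 and 4.1]{DPS20}}]\label{thm:main}
If $\K$ admits a skew-orthogonal matrix, of any order, then for
$A\in\K^{n\times n}$ one can compute $AA\T$ with at most
$\frac{2}{2^\omega-3}\MM(n)+o(n^\omega)$ field operations.\footnote{Nothing
is lost by assuming $\omega>2$: for $\omega=2$ the factor equals $2$, and a
single general product suffices.}
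\end{theorem}

Their scheme was found by Gr\"obner basis computations on the orbit of
Strassen's tensor. It is then verified through a chain of seven identities
involving two auxiliary products \cite[Appendix~A.1]{DPS20}; the later proof
in \cite[Theorem~13]{DPS23} follows the same path. The closest work to ours is
that of Rosowski \cite[Theorem~6]{Rosowski}. Assuming a square root of $-1$,
which excludes $\mathbb{F}_p$ for $p\equiv3\bmod4$, he lists five simpler
products adapted from Strassen's formulas, without deriving or verifying them.

We give a proof of Theorem~\ref{thm:main} in which no scheme has to be
searched for and then expanded. The classical algorithm already spends two
general products on the off-diagonal block. We reuse them to complete the
square in the two diagonal blocks, and two of the four recursive calls then
coincide. The whole proof consists of Lemma~\ref{lem:shift},
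Proposition~\ref{prop:five} and the geometric series in
Section~\ref{sec:cost}, and it relies on no other result. Our contribution in
this part is the argument. The five products themselves are Rosowski's when
$Y=\sqrt{-1}\,I$, and they become those of~\cite{DPS20} after a change of
basis (Section~\ref{ssec:earlier}).

The argument also leads to a smaller scheme, which to our knowledge is new.
After a preprocessing of quadratic cost, three general products and one
recursive call suffice.

\begin{theorem}\label{thm:four}
If $\K$ admits a skew-orthogonal matrix, of any order, then for
$A\in\K^{n\times n}$ one can compute $AA\T$ with at most
$\frac{3}{2^\omega-1}\MM(n)+o(n^\omega)$ field operations.
\end{theorem}

This factor is smaller than that of Theorem~\ref{thm:main} for
$\omega<\log_27$, equal to it at $\log_27$, and larger beyond. Neither theorem
applies over the reals. For that case, see the $4\times4$ schemes found by
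computer search in \cite{RZL,KGP,YJ}.

\section{Symmetric products as differences of squares}
We write $G(u)=uu\T$ and call it the \emph{square} of the matrix $u$. Note that
$G(-u)=G(u)$. A difference of two squares can be translated at the price of
one general product.

\begin{lemma}\label{lem:shift}
Let $u,v,z$ be matrices of the same shape, and let $W=(u-v)z\T$. Then
\[
  G(u)-G(v)=G(u-z)-G(v-z)+W+W\T .
\]
\end{lemma}
\begin{proof}
We have $G(u)=G(u-z)+uz\T+zu\T-G(z)$. Subtract the same equality for $v$.
\end{proof}

The only role of a skew-orthogonal matrix $Y$ is to create such differences,
through the relation $(uY)(vY)\T=-uv\T$. Split $A$ into four blocks $A_{ij}$
of the same order as $Y$, and set
\begin{equation}\label{eq:abcd}
  a=A_{11},\qquad b=A_{12}Y,\qquad c=A_{21},\qquad d=A_{22}Y .
\end{equation}
Then
\begin{equation}\label{eq:blocks}
  AA\T=\begin{pmatrix} G(a)-G(b) & ac\T-bd\T\\
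                       ca\T-db\T & G(c)-G(d)\end{pmatrix}.
\end{equation}

\section{Block recursive \textsc{syrk} with five products}
Inserting $\pm\,bc\T$ in the upper right block of~\eqref{eq:blocks} gives
\begin{equation}\label{eq:off}
  ac\T-bd\T=(a-b)c\T+b(c-d)\T .
\end{equation}
Up to transposition, these two products are what Lemma~\ref{lem:shift} charges
for translating $(a,b)$ by $c$ and $(c,d)$ by $b$. We therefore perform both
translations, and obtain Algorithm~\ref{alg:five}.

\begin{algorithm}[ht]
\caption{Product by the transpose, by completing the square}\label{alg:five}
\begin{algorithmic}
\Require $A\in\K^{2m\times2m}$; a skew-orthogonal $Y\in\K^{m\times m}$.
\Ensure $AA\T$.
\State Form $a,b,c,d$ as in~\eqref{eq:abcd}.
\State $P\gets(a-b)c\T$,\quad $Q\gets(c-d)b\T$
  \Comment{2 general products}
\State $R_1\gets G(a-c)$,\quad $R_2\gets G(b-c)$,\quad $R_3\gets G(d-b)$
  \Comment{3 recursive calls}
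\State \Return $\begin{pmatrix} R_1-R_2+P+P\T & P+Q\T\\
                                P\T+Q & R_2-R_3+Q+Q\T\end{pmatrix}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:five}
For every skew-orthogonal $Y$, Algorithm~\ref{alg:five} returns $AA\T$.
\end{proposition}
\begin{proof}
Compare the output with~\eqref{eq:blocks}. The off-diagonal blocks
are~\eqref{eq:off} and its transpose. The diagonal blocks are
Lemma~\ref{lem:shift} for $(u,v,z)=(a,b,c)$ and for $(u,v,z)=(c,d,b)$, since
$G(c-b)=G(b-c)=R_2$.
\end{proof}

\subsection{Relation with the earlier schemes}\label{ssec:earlier}
The two remarks below are not used in the proofs of the theorems.

\begin{remark}
For $Y=\sqrt{-1}\,I$, Algorithm~\ref{alg:five} is
\cite[Algorithm~2]{Rosowski}, up to transposition of the input, signs and the
naming of the blocks. The idea of using a skew-orthogonal matrix in place of
$\sqrt{-1}$ comes from~\cite{DPS20}.
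\end{remark}

\begin{remark}
The scheme of \cite[Algorithm~2]{DPS20} uses fewer additions than
Algorithm~\ref{alg:five}, and its correctness also follows from
Proposition~\ref{prop:five}. Run Algorithm~\ref{alg:five} on
$\begin{smatrix}A_{22}-A_{12}&A_{21}-A_{11}\\A_{22}&A_{21}\end{smatrix}$. In
terms of the products $P_1,\dots,P_5$ of that paper, this gives
\[
  (R_1,R_2,R_3,P,Q)=(P_2,\;P_5,\;-P_1,\;-P_3\T,\;P_4\T).
\]
If $r_1,r_2$ are the block rows of $A$, the second row of the output reads
$r_2(r_2-r_1)\T=P_4\T-P_3$ and $r_2r_2\T=P_1+P_5+P_4+P_4\T$. By subtraction,
$r_2r_1\T=P_1+P_5+P_4+P_3$. With the immediate $r_1r_1\T=P_1+P_2$, we have the
three outputs of that scheme.
\end{remark}

\section{Complexity analysis}\label{sec:cost}
Let $Y_0$ be a fixed skew-orthogonal matrix, of order $s$. For every multiple
$m$ of $s$, the matrix $Y=\operatorname{diag}(Y_0,\dots,Y_0)$ of order $m$ is
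skew-orthogonal, and multiplying an $m\times m$ matrix by it costs $O(m^2)$
operations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $k=k(n)$ tending to infinity with $2^k\le\sqrt n$. Pad $A$
with zeros so that its order becomes the next multiple $N$ of $2^ks$; then
$N=n+O(\sqrt n)$. For $1\le j\le k$, the integer $m_j=N/2^j$ is a multiple of
$s$ and is at least $\sqrt n$. Apply $k$ levels of Algorithm~\ref{alg:five},
and compute the $3^k$ remaining squares, of order $m_k$, as general products.

Level $j$ has $3^{j-1}$ calls. Apart from recursion, each of them costs
$2\,\MM(m_j)+O(m_j^2)=(2C_\omega+o(1))\,m_j^\omega$, where the $o(1)$ is
uniform in $j$ because $m_j\ge\sqrt n$. As $2^\omega>3$, the total is at most
\[
  (2C_\omega+o(1))\,N^\omega\sum_{j\ge1}\frac{3^{j-1}}{2^{j\omega}}
  +O\Bigl(\Bigl(\frac{3}{2^\omega}\Bigr)^{k}N^\omega\Bigr)
  =\frac{2}{2^\omega-3}\,C_\omega n^\omega+o(n^\omega).\qedhere
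\]
\end{proof}

\begin{remark}
We recall from \cite[\S\,3.1]{DPS20} why the usual fields satisfy the
hypothesis. Over $\mathbb{C}$ take $Y_0=(i)$, and in characteristic $2$ take
$Y_0=(1)$. For an odd prime $p$, the subsets $\{\alpha^2\}$ and
$\{-1-\beta^2\}$ of $\mathbb{F}_p$ have $(p+1)/2$ elements each, so they meet.
This gives $\alpha^2+\beta^2=-1$, and
$Y_0=\begin{smatrix}\alpha&\beta\\-\beta&\alpha\end{smatrix}$ serves for every
field of characteristic $p$.
\end{remark}

Table~\ref{tab:factors} compares this bound with the classical one and with
that of the next section.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
 & General & Recursive & Factor
 & $2^\omega=8$ & $2^\omega=7$ & $2^\omega=6$ & $2^\omega=5$\\
\midrule
\cite{DGP} & 2 & 4 & $2/(2^\omega-4)$ & $1/2$ & $2/3$ & $1$ & $2$\\
Theorem~\ref{thm:main} & 2 & 3 & $2/(2^\omega-3)$
  & $2/5$ & $1/2$ & $2/3$ & $1$\\
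Theorem~\ref{thm:four} & 3 & 1 & $3/(2^\omega-1)$
  & $3/7$ & $1/2$ & $3/5$ & $3/4$\\
\bottomrule
\end{tabular}
\caption{Block products per call, and leading cost relative to $\MM(n)$. The
last two rows need a skew-orthogonal matrix.}\label{tab:factors}
\end{table}

\section{\textsc{syrk} with antidiagonal scaling: four products}
In Algorithm~\ref{alg:five}, a translation makes two squares coincide. A
translation can also turn a general product into a square. We first use this
to compute $BJB\T$ for suitable block antidiagonal matrices $J$, over any
field. We then reduce $AA\T$ to that form.

\subsection{Products with an antidiagonal scaling}
\begin{definition}
For a given $m\ge1$, let $J_0=I_m$ and
$J_{j+1}=\begin{smatrix}0&J_j\\-J_j&0\end{smatrix}$.
\end{definition}
By induction, $J_j$ is a signed permutation matrix of order $2^jm$ with
$J_j\T=(-1)^jJ_j$. Its diagonal is zero for $j\ge1$. For a fixed $j$, we write
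$\varepsilon=(-1)^j$ and $\ip uv=uJ_jv\T$, so that
$\ip vu=\varepsilon\ip uv\T$.

\begin{algorithm}[ht]
\caption{Product by the transpose, with antidiagonal scaling}\label{alg:four}
\begin{algorithmic}
\Require $B=\begin{smatrix}a&b\\c&d\end{smatrix}$, with blocks of the same
  order as $J_j$.
\Ensure $BJ_{j+1}B\T$.
\State $P\gets\ip{a-b}{b}$,\quad $Q\gets\ip{c}{d-c}$,\quad
  $R\gets\ip{a+c}{d+b}$ \Comment{3 general products}
\State $S\gets\ip{b+c}{b+c}$ \Comment{1 recursive call}
\State $D\gets R-S-P-Q$
\State \Return $\begin{pmatrix}P-\varepsilon P\T & D\\
                 -\varepsilon D\T & Q-\varepsilon Q\T\end{pmatrix}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:four}
Over any field, Algorithm~\ref{alg:four} returns $BJ_{j+1}B\T$.
\end{proposition}
\begin{proof}
Block multiplication gives
\[
  BJ_{j+1}B\T=\begin{pmatrix}\ip ab-\ip ba & \ip ad-\ip bc\\
                             \ip cb-\ip da & \ip cd-\ip dc\end{pmatrix}.
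\]
The first diagonal block equals
$\ip{a-b}{b}-\ip{b}{a-b}=P-\varepsilon P\T$, and likewise the second equals
$Q-\varepsilon Q\T$. In the upper right block, translate both left arguments
by $c$ and both right arguments by $b$. The two terms $\ip cb$ cancel, so that
\[
  R-S=\ip{a+c}{d+b}-\ip{b+c}{c+b}=\ip ad-\ip bc+P+Q .
\]
Hence this block is $D$, and the lower left block is $-\varepsilon D\T$.
\end{proof}

\subsection{Reduction to an antidiagonal scaling}
We now apply Lemma~\ref{lem:shift} column by column, with translations chosen
so that the squares telescope. There is no division, so characteristic $2$
needs no separate treatment.

\begin{proposition}\label{prop:reduce}
Suppose that $\K$ admits a skew-orthogonal matrix of fixed order $s$. Let $m$
be a multiple of $s$, let $k\ge2$ be even, and let $N=2^km$. From
$A\in\K^{N\times N}$ one can compute, in $O(N^2)$ operations, a matrix
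$B\in\K^{N\times N}$ and a column $t\in\K^N$ such that
$AA\T=BJ_kB\T+tt\T$.
\end{proposition}
\begin{proof}
Let $h=N/2$, split $A=(A_1\;\,A_2)$ into two $N\times h$ matrices, and take
$Y$ of order $h$ as in Section~\ref{sec:cost}. If $u_i$ and $v_i$ are the
columns of $A_1$ and $A_2Y$, then $AA\T=\sum_{i=1}^h\bigl(G(u_i)-G(v_i)\bigr)$.
Starting from $t_0=0$, compute for $i=1,\dots,h$
\[
  x_i=u_i-v_i,\qquad z_i=v_i-t_{i-1},\qquad t_i=u_i-z_i .
\]
By Lemma~\ref{lem:shift},
$G(u_i)-G(v_i)=G(t_i)-G(t_{i-1})+x_iz_i\T+z_ix_i\T$. Summing over $i$ and
setting $t=t_h$, we get
\begin{equation}\label{eq:hyperbolic}
  AA\T=tt\T+\sum_{i=1}^h\bigl(x_iz_i\T+z_ix_i\T\bigr).
\end{equation}
The matrix $J_k$ is a symmetric signed permutation matrix with zero diagonal.
Its indices therefore split into $h$ pairs $\{p_i,q_i\}$, and its nonzero
entries are those at $(p_i,q_i)$ and $(q_i,p_i)$, both equal to some
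$\sigma_i=\pm1$. Put $x_i$ in column $p_i$ of $B$ and $\sigma_iz_i$ in column
$q_i$. Then $BJ_kB\T$ is the sum over $i$ in~\eqref{eq:hyperbolic}. Forming
$A_2Y$ costs $O(N^2)$ operations, and each index $i$ costs $O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Choose $k$, $N$ and $m_j=N/2^j$ as in Section~\ref{sec:cost}, with $k$ even.
By Proposition~\ref{prop:reduce} with $m=m_k$, it is enough, up to $O(N^2)$
operations, to compute $BJ_kB\T$. Apply $k$ levels of
Algorithm~\ref{alg:four}, and finish with one general product of order $m_k$.
Multiplication by a signed permutation matrix has at most quadratic cost, so
the single call at level $j$ costs $3\,\MM(m_j)+O(m_j^2)$ apart from
recursion. The total is at most
\[
  (3C_\omega+o(1))\,N^\omega\sum_{j\ge1}2^{-j\omega}
  +O\bigl(2^{-k\omega}N^\omega\bigr)+O(N^2)
  =\frac{3}{2^\omega-1}\,C_\omega n^\omega+o(n^\omega).\qedhere
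\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:four} gives a second proof of Theorem~\ref{thm:main}, with no
five-product scheme. Let $x=2^\omega$. If $x\le7$, then
$\frac{3}{x-1}\le\frac{2}{x-3}$. If $x>7$, one step of Strassen's algorithm on
top of the given routine multiplies $C_\omega$ by $7/x$, and
$\frac{21}{x(x-1)}\le\frac{2}{x-3}$ because $(x-7)(2x-9)\ge0$.

For $x\le6$, no recursion is needed at all. The sum in~\eqref{eq:hyperbolic}
is $XZ\T+(XZ\T)\T$, where $X$ and $Z$ have columns $x_i$ and $z_i$. It takes
four general products of order $N/2$, and $\frac4x\le\frac{2}{x-3}$ in that
range.
\end{remark}

\begin{remark}
Both steps of this section have antecedents. When $2$ is invertible, one can
replace~\eqref{eq:hyperbolic} by the fact that $G(u)-G(v)$ is the symmetric
part of $(u+v)(u-v)\T$. Products of this shape appear in the 2M methods of
\cite[\S\,4.1]{DPS20} and \cite[\S\,6]{Caday}. In characteristic $2$, a
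splitting like~\eqref{eq:hyperbolic} belongs to the classical theory of
symmetric bilinear forms~\cite{Albert}.

As for Algorithm~\ref{alg:four}, write $u^*=J_ju\T$ and apply Strassen's
formulas~\cite{Strassen} to the product
$\begin{smatrix}b&-a\\-d&c\end{smatrix}
\begin{smatrix}c^*&a^*\\d^*&b^*\end{smatrix}$. One of the seven products is
$S$. Up to sign, the other six are $P$, $Q$, $R$ and their transposes. There
is no conflict with \cite[Theorem~23]{DPS23}, which rules out a class of
four-product schemes on the quadrants of $A$: Algorithm~\ref{alg:four}
computes a scaled product, and Proposition~\ref{prop:reduce} acts on
individual columns.
\end{remark}

\end{document}
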